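# On the rigidity of potential mappings dominated by the $p$-Laplacian for $p>2$ and the convergence of a generalized Krasnoselskii process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega\subset\mathbb R^N$ be a bounded domain, let $p>2$ and $q=p/(p-1)$, and let $j_p=-\Delta_p$ be the duality mapping of $W_0^{1,p}(\Omega)$. For $q/2<\theta\le 1$ we determine all potential mappings $A:W_0^{1,p}(\Omega)\to W^{-1,q}(\Omega)$ that satisfy $\|Au-Av\|\le L\|j_pu-j_pv\|^\theta$ for some $L$. Up to an additive constant, each is a Kirchhoff operator $-m(\|\nabla u\|_p)\Delta_pu$. Neither locality nor monotonicity is assumed, and the threshold $q/2$ is sharp. As an application, if $A$ is also coercive and $L=\theta=1$, then the process $j_pu_{n+1}=j_pu_n-\tau(Au_n-f)$, $0<\tau\le1$, converges strongly to a solution of $Au=f$ from every starting point. This convergence statement fails for $p=2$.

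**MSC:** 47H05; 47J25; 35J92

**Keywords:** potential mappings; duality mapping; $p$-Laplacian; Kirchhoff operators; Krasnoselskii iteration

## 1 Introduction and preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected open set, with no assumption on its boundary. Let $1<p<\infty$ and $q=p/(p-1)$. Put $X=W_0^{1,p}(\Omega)$ with the norm $\|u\|_X=\|\nabla u\|_{L^p}$, and let $B_R=\{u\in X:\|u\|_X<R\}$ for $0<R\le\infty$. With $a(\xi)=|\xi|^{p-2}\xi$, the generalized duality mapping of $X$ is $j_p=-\Delta_p$, that is,
$$\langle j_pu,\phi\rangle=\int_\Omega a(\nabla u)\cdot\nabla\phi\,dx .$$
It is a homeomorphism of $X$ onto $X^*$, and $\|j_pu\|_{X^*}=\|u\|_X^{p-1}$. For $p\ge2$ it is Lipschitz on bounded sets, and there is $\alpha>0$ such that
$$\langle j_pu-j_pv,u-v\rangle\ge\alpha\|u-v\|_X^p. \tag{1.1}$$

**Definition 1.1** A mapping $A:B_R\to X^*$ is called

(i) *potential* if it is the Gateaux derivative of a function $F:B_R\to\mathbb R$;

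(ii) *coercive* (when $R=\infty$) if $\langle Au,u\rangle/\|u\|_X\to\infty$ as $\|u\|_X\to\infty$;

(iii) *of Kirchhoff type* if $Au=A0+m(\|u\|_X)j_pu$ for all $u\ne0$, with some real function $m$.

Saddeek [1, Theorem 3.1], continuing work on weak convergence with Ahmed [2], proposed to solve $Au=f$ in $X$ by the generalized Krasnoselskii process
$$j_pu_{n+1}=j_pu_n-\tau(Au_n-f),\quad n\ge0. \tag{1.2}$$
There $A$ is pseudomonotone, coercive and potential, and it satisfies
$$\|Au-Av\|_{X^*}\le\|j_pu-j_pv\|_{X^*}. \tag{1.3}$$
Comparisons of this kind also underlie Campanato's theory of near operators [3]. In finite dimensional mirror descent, Qiu, Mei and Zhang [4] call such a bound dual Lipschitz continuity. They derive a local form of it from relative smoothness [5] under a conditioning assumption on the kernel.

We ask *which potential mappings satisfy* (1.3), or more generally
$$\|Au-Av\|_{X^*}\le L\|j_pu-j_pv\|_{X^*}^{\theta},\quad u,v\in B_R, \tag{1.4}$$
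where $0<\theta\le1$. To our knowledge this question has not been studied. For $p=2$, every nonexpansive gradient satisfies (1.3). In $L^p$, the analogue of (1.3) holds for all the mappings $u\mapsto b|u|^{p-2}u$ with $|b(x)|\le1$. One might therefore expect a large class in $X$ as well.

**Example 1.1** (a) Let $g\in X^*$, and let $\beta:[0,R^{p-1})\to\mathbb R$ be $\theta$-Hölder continuous with constant $L_0$ and $\beta(0)=0$. The mapping
$$Au=g+\beta\big(\|j_pu\|_{X^*}\big)\frac{j_pu}{\|j_pu\|_{X^*}}\quad(u\ne0),\qquad A0=g, \tag{1.5}$$
is the derivative of $\langle g,u\rangle+\int_0^{\|u\|_X}\beta(t^{p-1})\,dt$. In any normed space, if $0<\|y\|\le\|z\|$, then
$$\Big\|\frac y{\|y\|}-\frac z{\|z\|}\Big\|\le2\min\Big\{1,\frac{\|y-z\|}{\|z\|}\Big\}\le 2\frac{\|y-z\|^\theta}{\|z\|^\theta}.$$
Hence (1.4) holds with $L=3L_0$.

(b) Let $p\ge2$, $b\in L^\infty(\Omega)$, and $A_bu=-\operatorname{div}(b\,a(\nabla u))$. The standard inequality
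$$|a(\xi)-a(\eta)|^2\le C(|\xi|+|\eta|)^{p-2}(a(\xi)-a(\eta))\cdot(\xi-\eta),$$
together with Hölder's inequality and (1.1), gives on bounded subsets of $X$
$$\|a(\nabla u)-a(\nabla v)\|_{L^q}^2\le C\langle j_pu-j_pv,u-v\rangle\le C\|j_pu-j_pv\|_{X^*}^{q}. \tag{1.6}$$
Thus the potential mapping $A_b$ satisfies (1.4) when $R<\infty$ and $\theta\le q/2$. If $A_b$ is of Kirchhoff type, homogeneity shows that $m$ is constant and $\int(b-m)|\nabla u|^p=0$ for all $u$. Concentrating $u$ at Lebesgue points of $b$, we see that $b$ is then constant a.e.

(c) Let $1<p<2$. Then $\|u-v\|_X\le C\|j_pu-j_pv\|_{X^*}$ on bounded sets. So for $0\ne g\in X^*$, the potential mapping $u\mapsto\langle g,u\rangle g$ satisfies (1.4) when $R<\infty$ and $\theta\le1$. It is not of Kirchhoff type.

We shall prove that for $\theta>q/2$ there are no examples other than (a). In particular, for $p>2$, condition (1.3) forces a potential mapping on $X$ to be of Kirchhoff type.

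We need four lemmas. The first two are known.

**Lemma 1.1** ([6, Theorem 2.8]) *Let $D\subset\mathbb R^N$ be a bounded domain with smooth boundary. Let $H$ be a bounded measurable uniformly elliptic matrix field on $\mathbb R^N$. Suppose that $H$ is continuous near $\partial D$ and uniformly continuous in $(x_2,\dots,x_N)$, uniformly with respect to $x_1$. Then for $1<r<\infty$ and $Y\in L^r(D;\mathbb R^N)$ there is $z\in W^{1,r}(D)$, unique up to a constant, such that*
$$\int_D(H\nabla z-Y)\cdot\nabla\phi=0,\quad\forall\phi\in W^{1,r/(r-1)}(D).$$
*Moreover, $\|\nabla z\|_{L^r}\le C\|Y\|_{L^r}$.*

**Lemma 1.2** ([7]) *Let $H$ be a smooth symmetric positive definite matrix field on a connected open set. A solution of $\operatorname{div}(H\nabla z)=0$ that is constant on a nonempty open subset is constant.*

The next fact is presumably folklore.

**Lemma 1.3** *Let $H$ be a smooth symmetric positive definite matrix field on a connected open set $O$, and let $M$ be a locally integrable symmetric matrix field. Suppose that every smooth solution of $\operatorname{div}(H\nabla W)=0$ on an open subset of $O$ also satisfies $\operatorname{div}(M\nabla W)=0$ there. Then $M=\kappa H$ a.e. for a constant $\kappa$.*

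*Proof* Fix $x_0\in O$. Let $P$ be a homogeneous polynomial of degree $k\in\{1,2\}$ with $H(x_0):D^2P=0$. Solve $\operatorname{div}(H(x_0+ry)\nabla P_r)=0$ in the unit ball, with $P_r=P$ on its boundary. Schauder estimates [8] give $P_r\to P$ in $C^2$ as $r\to0$. Thus $r^kP_r((x-x_0)/r)$ is a local solution whose derivative of order $k$ at $x_0$ is arbitrarily close to that of $P$.

Taking $k=1$, we obtain $N$ solutions that form a coordinate system $y$ near $x_0$. Under this change of variables both matrix fields transform by the rule $M\mapsto(Dy)M(Dy)^T/|\det Dy|$. We may therefore assume that the coordinate functions are solutions, so that $\operatorname{div}H=\operatorname{div}M=0$. Every local solution then satisfies $H:D^2W=0$ and $M:D^2W=0$.

Taking $k=2$, we obtain $N(N+1)/2-1$ solutions whose Hessians are linearly independent near $x_0$. At each nearby point $x$, these Hessians span the symmetric matrices orthogonal to $H(x)$. Hence $M=\kappa(x)H$ a.e. near $x_0$, and $0=\operatorname{div}M=H\nabla\kappa$. Thus $\kappa$ is locally constant, and hence constant. □

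**Definition 1.2** Let $N\ge2$. We call $u\in X$ *regular* if there are a smooth domain $G\Subset\Omega$, a finite union $K\subset G$ of pairwise disjoint closed flat $(N-1)$-dimensional discs, and a nonempty open interval $I\subset(0,\infty)$, such that:

(i) $u=0$ outside $G$, and, in suitable orthonormal coordinates, $u|_{\overline G}$ is the sum of a function in $C^\infty(\overline G)$ and finitely many functions $\chi_i(x)|x_1-t_i|$ with $\chi_i\in C_c^\infty(G)$;

(ii) $u|_{\overline G}$ is smooth off $K$, and $\inf_{G\setminus K}|\nabla u|>0$;

(iii) $I\subset u(G)\setminus u(K)$.

**Lemma 1.4** *For $N\ge2$, the regular functions are dense in $X$.*

*Proof* Given $\varphi\in C_c^\infty(\Omega)$, choose a smooth domain $G$ with $\operatorname{supp}\varphi\subset G\Subset\Omega$. Add to $\varphi$ a small positive multiple of a function in $C^\infty(\overline G)$ that is positive in $G$ and vanishes on $\partial G$ with nonzero gradient. A further small perturbation supported in $G$ gives, by Sard's theorem, a Morse function $\tilde u$. It is positive near $\partial G$ and has finitely many critical points $x^i$, all in $G$. We extend it by zero.

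Choose an interval $I$ whose closure consists of positive noncritical values attained by $\tilde u$. Rotate the coordinates so that the $(1,1)$ entry of $(D^2\tilde u(x^i))^{-1}$ is nonzero for every $i$, and let $\sigma_i$ be its sign. Take balls $V_i\Subset G$ centered at $x^i$, with disjoint closures, such that $\nabla\tilde u$ is a diffeomorphism on $V_i$ and $\tilde u(\overline{V_i})\cap I=\emptyset$. Let $\chi_i\in C_c^\infty(V_i)$ equal $1$ near a smaller concentric closed ball $V_i'$. For small $\eta>0$, put
$$u=\tilde u+\eta\sum_i\sigma_i\chi_i|x_1-x_1^i|,\qquad K=\bigcup_i\big(\overline{V_i}\cap\{x_1=x_1^i\}\big).$$

Outside the balls $V_i'$, the gradient stays bounded away from zero. On the closed half of $V_i'$ where $\pm(x_1-x_1^i)\ge0$, the one-sided gradient is $\nabla\tilde u\pm\eta\sigma_ie_1$. It could vanish only at
$$x=x^i\mp\eta\sigma_i(D^2\tilde u(x^i))^{-1}e_1+O(\eta^2),$$
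and this point lies strictly in the other half. Hence $u$ is regular, and it is arbitrarily close to $\varphi$ in $X$. □

Finally, we record some properties of $a$ for $p>2$. The matrix $a'(\xi)$ is continuous, symmetric, homogeneous of degree $p-2$, and positive definite for $\xi\ne0$. With $\nu=\min\{2,p-1\}$, we have, for bounded $\xi$ and all $\eta$,
$$|a(\xi+\eta)-a(\xi)-a'(\xi)\eta|\le C\big(|\eta|^\nu+|\eta|^{p-1}\big). \tag{1.7}$$
For $\xi\ne0$, let $a''(\xi)[\eta]$ be the derivative of $a'$ in the direction $\eta$. Since $a$ is a gradient, $a''(\xi)[\eta_1]\eta_2\cdot\eta_3$ is symmetric in $\eta_1,\eta_2,\eta_3$. By homogeneity,
$$a'(\xi)\xi=(p-1)a(\xi),\qquad a''(\xi)[\xi]=(p-2)a'(\xi). \tag{1.8}$$

The idea of our proof is to make $u$ constant in a thin layer along a level set. The $p$-Laplacian degenerates there, so a perturbation of $u$ can jump across the layer while hardly changing $j_pu$. We combine this with two known devices. One is linearization at a function without critical points, as used in inverse problems for the weighted $p$-Laplacian by Cârstea and Feizmohammadi [9]. The other is the duality argument of Lax [10] and Malgrange [11] for Runge approximation.

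## 2 Main results

**Theorem 2.1** *Let $p>2$ and $0<R\le\infty$. Let $A:B_R\to X^*$ be a potential mapping such that*
$$\|Au-Av\|_{X^*}\le\omega\big(\|j_pu-j_pv\|_{X^*}\big),\quad\forall u,v\in B_R, \tag{2.1}$$
*where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and*
$$\liminf_{t\to0^+}\frac{\omega(t)}{t^{q/2}}=0. \tag{2.2}$$
*Then $A$ is of Kirchhoff type.*

*Proof* Subtracting a constant, we assume $A0=0$. Since $\omega(0^+)=0$, the mapping $A$ is uniformly continuous on bounded sets, and its potential $F$ is of class $C^1$. We shall show that $Au\in\mathbb Rj_pu$ for a dense set of $u\in B_R$.

**Step 1: a thin layer identity.** Let $u\in B_R$ have bounded gradient, and let $\ell>0$. Suppose that the layers $S_\varepsilon=\{\ell<u<\ell+\varepsilon\}$ satisfy $|S_\varepsilon|\le C\varepsilon$ for $0<\varepsilon\le\varepsilon_0$. Let $\zeta,\gamma\in C_c^\infty(\Omega)$, with $\nabla\zeta=0$ on $S_{\varepsilon_0}$. Let $s\mapsto w_s$ belong to $C^1([0,s_0];X)$, with $|\nabla w_s|\le C$ a.e. on $S_{\varepsilon_0}$, uniformly in $s$. Put
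$$u_s=u+s\zeta,\qquad Z_s=\nabla w_s+1_{\{u>\ell\}}\nabla\gamma,$$
and suppose that
$$\operatorname{div}\big(a'(\nabla u_s)Z_s\big)=0\quad\text{in }\Omega,\quad 0\le s\le s_0. \tag{2.3}$$
Denoting derivatives in $s$ by a dot, we claim that
$$\langle Au,\dot w_0\rangle=0. \tag{2.4}$$

Decrease $s_0$ so that all $u_s$ lie in $B_R$. For small $\varepsilon$, define
$$\rho=\min\{(u-\ell)_+,\varepsilon\},\qquad\hat u_s=u_s-\rho,\qquad\hat w_s=w_s+\frac{\gamma\rho}{\varepsilon},\qquad\delta=\varepsilon^{\frac{p-1}{p-2}}.$$
The three functions belong to $X$, and the choice of $\delta$ gives
$$(\delta/\varepsilon)^{p-1}=\delta,\qquad\delta\varepsilon^{1/q}=\delta^{2/q}. \tag{2.5}$$
Almost everywhere outside $S_\varepsilon$ we have $\nabla\hat u_s=\nabla u_s$ and $\nabla\hat w_s=Z_s$. On $S_\varepsilon$ we have $\nabla\hat u_s=0$, $|\nabla\hat w_s|\le C/\varepsilon$ and $|Z_s|\le C$. In particular, $\hat u_s\to u_s$ and $\delta\hat w_s\to0$ in $X$, uniformly in $s$, as $\varepsilon\to0$.

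For $0\le t\le1$, consider the vector field
$$a(t\nabla\hat u_s+\delta\nabla\hat w_s)-a(t\nabla\hat u_s)-\delta t^{p-2}a'(\nabla u_s)Z_s.$$
Its last term is divergence free by (2.3). By (2.5), the field is bounded by $C\delta$ on $S_\varepsilon$, so its $L^q$ norm there is at most $C\delta^{2/q}$. Outside $S_\varepsilon$, its $L^q$ norm is at most $C\delta^\nu$, by (1.7) and the boundedness of $Z_s$ in $L^p$. Since $\nu\ge2/q$, we obtain
$$\|j_p(t\hat u_s+\delta\hat w_s)-j_p(t\hat u_s)\|_{X^*}\le C_1\delta^{2/q},$$
with $C_1$ independent of $s,t,\varepsilon$. By (2.2), we can let $\varepsilon\to0$ along a sequence for which $\omega(C_1\delta^{2/q})=o(\delta)$. Then, uniformly in $s$ and $t$,
$$\|A(t\hat u_s+\delta\hat w_s)-A(t\hat u_s)\|_{X^*}=o(\delta). \tag{2.6}$$

Now set
$$\Lambda(s)=F(\hat u_s+\delta\hat w_s)-F(\hat u_s)-F(\delta\hat w_s)+F(0).$$
On the one hand, (2.6) gives
$$\Lambda(s)=\int_0^1\big\langle A(t\hat u_s+\delta\hat w_s)-A(t\hat u_s),\hat u_s\big\rangle\,dt=o(\delta).$$
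On the other hand, $\rho$ and $\gamma$ do not depend on $s$. Hence, by (2.6) and the uniform continuity of $A$,
$$\begin{aligned}\Lambda'(s)&=\big\langle A(\hat u_s+\delta\hat w_s)-A\hat u_s,\zeta\big\rangle+\delta\big\langle A(\hat u_s+\delta\hat w_s)-A(\delta\hat w_s),\dot w_s\big\rangle\\&=\delta\langle Au_s,\dot w_s\rangle+o(\delta),\end{aligned}$$
uniformly in $s$. Integrating, dividing by $\delta$ and passing to the limit, we find that $\int_0^{s_1}\langle Au_s,\dot w_s\rangle\,ds=0$ for every $s_1\le s_0$. The integrand is continuous, so (2.4) follows.

In Steps 2–4 we assume $N\ge2$ and fix a regular $u\in B_R$, with $G,K,I$ as in Definition 1.2.

**Step 2: a representation of $Au$.** Put $H=a'(\nabla u)$. This matrix vanishes a.e. outside $G$ and is uniformly elliptic in $G$. For $\ell\in I$, the set $\Gamma_\ell=\{u=\ell\}$ is a nonempty compact smooth hypersurface in $G\setminus K$, and $|S_\varepsilon|\le C\varepsilon$ for small $\varepsilon$. By Definition 1.2, $H|_G$ has an extension to $\mathbb R^N$ satisfying the assumptions of Lemma 1.1, both for $D=G$ and for every component $D$ of $G\setminus\Gamma_\ell$.

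If $\phi\in X$ and $\nabla\phi=0$ in $G$, apply Step 1 with $\zeta=\gamma=0$ and $w_s=s\phi$. It gives $\langle Au,\phi\rangle=0$. There is a bounded linear extension operator from $W^{1,p}(G)$ to $X$, so Poincaré's inequality now yields $|\langle Au,\phi\rangle|\le C\|\nabla\phi\|_{L^p(G)}$ for all $\phi\in X$. By the Hahn–Banach theorem and Lemma 1.1, there is $v\in W^{1,q}(G)$ such that
$$\langle Au,\phi\rangle=\int_GH\nabla v\cdot\nabla\phi,\quad\forall\phi\in X. \tag{2.7}$$
Define the symmetric matrix field
$$M=a''(\nabla u)[\nabla v]\in L^q(G).$$

**Step 3: linearization.** Fix $x_0\in G\setminus K$. Choose $\ell\in I$ with $\ell\ne u(x_0)$, and a ball $U\ni x_0$ whose closure lies in $G\setminus(K\cup\Gamma_\ell)$. Let $\zeta\in C_c^\infty(U)$ and $\gamma\in C_c^\infty(\Omega)$, and put $H_s=a'(\nabla u+s\nabla\zeta)$. The map $s\mapsto H_s\in L^\infty$ is $C^1$ near $0$.

By Lemma 1.1, the form $\int_GH\nabla w\cdot\nabla\phi$ defines an isomorphism from the functions of mean zero in $W^{1,p}(G)$ onto the dual of $W^{1,q}(G)/\mathbb R$. By perturbation, for small $s$ there is a unique $w_s\in W^{1,p}(G)$ of mean zero with
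$$\int_GH_sZ_s\cdot\nabla\phi=0,\quad\forall\phi\in W^{1,q}(G),\qquad\text{where }Z_s=\nabla w_s+1_{\{u>\ell\}}\nabla\gamma, \tag{2.8}$$
and $w_s$ is $C^1$ in $s$. Extend $w_s$ to $X$ by the extension operator. Since $H_s=0$ outside $G$, (2.3) holds.

To apply Step 1, it remains to bound $\nabla w_s$ near $\Gamma_\ell$. In a neighborhood of $\Gamma_\ell$, the matrix $H_s=H$ is smooth. There we put
$$\lambda=\frac{H\nabla\gamma\cdot\nabla u}{H\nabla u\cdot\nabla u},\qquad\Xi=H\nabla\big(\lambda(u-\ell)-\gamma\big).$$
The smooth field $\Xi$ is tangent to $\Gamma_\ell$. Hence, in this neighborhood,
$$\operatorname{div}\big(H\nabla(w_s+\lambda(u-\ell)_+)\big)=\operatorname{div}\big(1_{\{u>\ell\}}\Xi\big)=1_{\{u>\ell\}}\operatorname{div}\Xi.$$
The right side is bounded and independent of $s$. Interior gradient estimates [8, Chapter 8] therefore bound $\nabla w_s$ near $\Gamma_\ell$, uniformly in $s$.

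Step 1 and (2.7) now give $\int_GH\nabla\dot w_0\cdot\nabla v=0$. Differentiating (2.8) at $s=0$ with $\phi=v$, we obtain $\int_Ga''(\nabla u)[\nabla\zeta]Z_0\cdot\nabla v=0$. By the symmetry of $a''$, this means that
$$\int_GY\cdot Z_0=0,\qquad\text{where }Y=M\nabla\zeta. \tag{2.9}$$
Here $\gamma$, which determines $Z_0$, is arbitrary.

**Step 4: duality.** By Lemma 1.1, there is $\psi\in W^{1,q}(G)$ such that
$$\int_G(H\nabla\psi-Y)\cdot\nabla\phi=0,\quad\forall\phi\in W^{1,p}(G). \tag{2.10}$$
From (2.8) with $s=0$ and $\phi=\psi$, and from (2.9), we get $\int_G(H\nabla\psi-Y)\cdot Z_0=0$. Subtracting (2.10) with $\phi=w_0$ gives
$$\int_{\{u>\ell\}}(H\nabla\psi-Y)\cdot\nabla\gamma=0,\quad\forall\gamma\in C_c^\infty(\Omega).$$
By (2.10) with $\phi=\gamma$, the same identity holds over $G\cap\{u<\ell\}$.

One of these two nonempty open sets misses $U$. It has finitely many components, with smooth boundaries and disjoint closures. Let $D$ be one of them. Since $Y=0$ in $D$, density gives $\int_DH\nabla\psi\cdot\nabla\phi=0$ for all $\phi\in W^{1,p}(D)$. By the uniqueness in Lemma 1.1, $\psi$ is constant in $D$. We normalize this constant to zero.

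Choose a ball $U'\Subset U$ containing $\operatorname{supp}\zeta$. The set $G\setminus(K\cup\overline{U'})$ is connected, because $N\ge2$ and we have removed finitely many disjoint compact convex sets from $G$. On this set $H$ is smooth and $\operatorname{div}(H\nabla\psi)=0$, so $\psi$ is smooth there. By Lemma 1.2, it vanishes there. Thus $\psi$ is supported in $\overline{U'}$.

Let $W$ be any smooth solution of $\operatorname{div}(H\nabla W)=0$ in $U$. In (2.10), take $\phi=\chi W$, where $\chi\in C_c^\infty(U)$ equals $1$ near $\overline{U'}$. Then
$$\int_UM\nabla W\cdot\nabla\zeta=\int_UY\cdot\nabla W=\int_UH\nabla W\cdot\nabla\psi=0.$$
Since $\zeta$ is arbitrary, $\operatorname{div}(M\nabla W)=0$ in $U$.

The point $x_0$ was arbitrary, and $U$ can be taken arbitrarily small. So Lemma 1.3 applies on the connected set $G\setminus K$ and gives $M=\kappa H$ a.e. in $G$, with $\kappa$ constant. Applying both matrices to $\nabla u$ and using (1.8), we obtain
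$$(p-2)H\nabla v=\kappa(p-1)a(\nabla u).$$
By (2.7), $Au\in\mathbb Rj_pu$.

**Step 5: the case $N=1$.** Let $u\in B_R$ be piecewise affine with finitely many pieces, with all slopes nonzero and $\max u>0$. Such functions are dense in $B_R$. Put $H=a'(u')$, and write $\langle Au,\phi\rangle=\int_\Omega\sigma\phi'$ with $\sigma\in L^q$. Adding a constant to $\sigma$, we arrange that $\int_\Omega\sigma/H=0$.

Given $x_0\in\Omega$, choose $\ell\in(0,\max u)$ with $\ell\ne u(x_0)$. Let $\zeta\in C_c^\infty(\Omega)$ be supported in a small interval about $x_0$ whose closure misses $\{u=\ell\}$. Choose $\gamma\in C_c^\infty(\Omega)$ with $\int_{\{u>\ell\}}\gamma'=1$. For small $s$, put
$$H_s=a'(u'+s\zeta'),\qquad k_s=\Big(\int_\Omega\frac1{H_s}\Big)^{-1},\qquad w_s'=\frac{k_s}{H_s}-1_{\{u>\ell\}}\gamma'.$$
The last function is bounded and has mean zero, so it defines $w_s\in X$. Also $H_sZ_s=k_s$, so (2.3) holds. Step 1 gives
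$$0=\int_\Omega\sigma\Big(\frac{\dot k_0}{H}-(p-2)k_0\frac{\zeta'}{Hu'}\Big)=-(p-2)k_0\int_\Omega\frac{\sigma}{Hu'}\zeta'.$$
Thus $\sigma/(Hu')$ is locally constant, and hence constant. Since $Hu'=(p-1)a(u')$, we again have $Au\in\mathbb Rj_pu$.

**Step 6: conclusion.** By Lemma 1.4, Steps 4 and 5, and continuity,
$$Au=\frac{\langle Au,u\rangle}{\|u\|_X^p}\,j_pu,\quad\forall u\in B_R\setminus\{0\}.$$
Any two points of a sphere centered at $0$ are joined by a $C^1$ curve $u(t)$ in that sphere. Along it $\langle j_pu(t),u'(t)\rangle=0$, so $F$ is constant. Hence $F(u)=\varphi(\|u\|_X)$ for some function $\varphi$, and $\langle Au,u\rangle=\|u\|_X\varphi'(\|u\|_X)$ depends only on $\|u\|_X$. Thus $A$ is of Kirchhoff type. □

We can now answer the question of Section 1.

**Theorem 2.2** *Let $1<p<\infty$ and $0<\theta\le1$.*

(i) *Suppose that $\theta>q/2$, which forces $p>2$, and let $0<R\le\infty$. The potential mappings on $B_R$ that satisfy (1.4) for some $L$ are exactly the mappings (1.5), with $\beta$ $\theta$-Hölder continuous and $\beta(0)=0$. If (1.4) holds with constant $L$, then $\beta$ has Hölder constant at most $L$.*

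(ii) *If $\theta\le q/2$ and $R<\infty$, there is a potential mapping on $B_R$ that satisfies (1.4) and is not of Kirchhoff type.*

*Proof* In case (i), Theorem 2.1 gives (1.5) with $g=A0$, $\beta(r)=r\,m(r^{1/(p-1)})$ and $\beta(0)=0$. Restricting (1.4) to a ray from the origin gives $|\beta(r)-\beta(r')|\le L|r-r'|^\theta$. The converse is Example 1.1(a). Part (ii) follows from Example 1.1(b) and (c). □

The first part of the next corollary concerns the generalized strictly pseudocontractive mappings of [1]. The second concerns mappings near $j_p$ in Campanato's sense [3].

**Corollary 2.1** *Let $p>2$. A potential mapping $T:X\to X^*$ is of Kirchhoff type if either of the following holds for all $u,v\in X$:*

(i) *for nonnegative functions $r_1,r_2$ with $\sup r_1<\infty$ and $\sup r_2<1$,*
$$\|Tu-Tv\|_{X^*}^p\le r_1(u,v)\|j_pu-j_pv\|_{X^*}^p+r_2(u,v)\|(j_p-T)u-(j_p-T)v\|_{X^*}^p;$$

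(ii) *for constants $c>0$ and $0\le k<1$,*
$$\|j_pu-j_pv-c(Tu-Tv)\|_{X^*}\le k\|j_pu-j_pv\|_{X^*}.$$

*Proof* Put $k_i=(\sup r_i)^{1/p}$. The triangle inequality gives (1.4) with $\theta=1$, where $L=(k_1+k_2)/(1-k_2)$ in case (i) and $L=(1+k)/c$ in case (ii). □

Some restriction on $r_2$ is necessary, since every mapping satisfies the inequality in (i) with $r_1=r_2=2^{p-1}$.

Theorem 2.1 also shows that the standard stability estimate (1.6) for the flux is optimal on every bounded domain. The upper bound below is not new; compare Björnestål's estimate for metric projections [12].

**Corollary 2.2** *Let $p>2$ and*
$$\omega_0(t)=\sup\big\{\|a(\nabla u)-a(\nabla v)\|_{L^q}:u,v\in B_1,\ \|\Delta_pu-\Delta_pv\|_{X^*}\le t\big\}.$$
*There is $C>0$ such that $C^{-1}t^{q/2}\le\omega_0(t)\le Ct^{q/2}$ for all small $t>0$.*

*Proof* The upper bound is (1.6). If the lower bound failed, $\omega_0$ would satisfy (2.2). Then every $A_b$ with $|b|\le1$ would be of Kirchhoff type, contrary to Example 1.1(b). □

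**Remark 2.1** Potentiality cannot be omitted from Theorem 2.1, because $S\circ j_p$ satisfies (1.3) for every nonexpansive $S:X^*\to X^*$. Connectedness of $\Omega$ cannot be omitted either, as one sees from $A_b$ with $b$ equal to different constants on two components.

## 3 Application to nonlinear potential equations

We now consider the equation
$$Au=f,\quad f\in X^*, \tag{3.1}$$
with $A$ defined on all of $X$. For $p>2$, rigidity confines the dual iterates of (1.2) to a plane. This yields convergence of the whole sequence without monotonicity or uniqueness of solutions.

**Theorem 3.1** *Let $p>2$ and $0<\tau\le1$. Let $A:X\to X^*$ be potential and coercive, and let it satisfy (1.3) for all $u,v\in X$. Then for every $f\in X^*$ and $u_0\in X$, the sequence (1.2) converges strongly to a solution of (3.1).*

*If in addition $u_0=0$ and $\langle Au-A0,u\rangle\ge0$ for all $u$, then the limit is the unique solution of minimum norm.*

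*Proof* Put $y_n=j_pu_n$ and $f_0=f-A0$. By Theorem 2.2, the process reads
$$y_{n+1}=y_n-\tau(Sy_n-f_0),\qquad Sy=\mu(y)y,\qquad\mu(y)=\frac{\beta(\|y\|_{X^*})}{\|y\|_{X^*}}, \tag{3.2}$$
with $\mu(0)=0$. Here $\beta$ is $1$-Lipschitz and $\beta(0)=0$, so $|\mu|\le1$. By (1.3), $S$ is nonexpansive. Coercivity gives $\beta(r)\to\infty$ as $r\to\infty$.

We begin with the usual Bregman descent estimate (cf. [5]). The energy
$$E(u)=\int_0^{\|u\|_X}\beta(t^{p-1})\,dt-\langle f_0,u\rangle$$
is bounded below and has bounded sublevel sets. The function $\Psi=\frac1p\|\cdot\|_X^p-\tau E$ is convex, because $r-\tau\beta(r)$ is nonnegative and nondecreasing. Since $\Psi'(u_n)=j_pu_{n+1}$, convexity and (1.1) give
$$\begin{aligned}\tau\big(E(u_n)-E(u_{n+1})\big)&\ge\tfrac1p\|u_n\|_X^p-\tfrac1p\|u_{n+1}\|_X^p-\langle j_pu_{n+1},u_n-u_{n+1}\rangle\\&\ge\tfrac\alpha p\|u_n-u_{n+1}\|_X^p.\end{aligned}$$
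Thus $\{y_n\}$ is bounded and $y_{n+1}-y_n\to0$. By (3.2), all $y_n$ lie in $\operatorname{span}\{y_0,f_0\}$. Their set $\Sigma$ of cluster points is therefore nonempty, compact and connected, and $Sy=f_0$ on $\Sigma$.

Next we find a unit vector $e\in X^*$ for which the distances $d_n=\operatorname{dist}(y_n,\mathbb Re)$ are summable. If $f_0=0$, the sequence lies on a line through the origin, and this is immediate. Otherwise take $e=f_0/\|f_0\|_{X^*}$. Then $\Sigma\subset\mathbb Re\setminus\{0\}$, so $d_n\to0$. Moreover, $\mu$ does not vanish on $\Sigma$, so it has constant sign there. By (3.2),
$$d_{n+1}=(1-\tau\mu(y_n))d_n.$$
If the sign is positive, $d_n$ eventually decays geometrically. If it is negative, $d_n$ is eventually nondecreasing, and so is eventually zero. In both cases $\sum d_n<\infty$.

Write $\Sigma=[t_-,t_+]e$, and choose $t_n$ with $\|y_n-t_ne\|_{X^*}=d_n$. Whenever $t_n\in[t_-,t_+]$, we have $S(t_ne)=f_0$, and hence $\|y_{n+1}-y_n\|_{X^*}\le d_n$. For these $n$,
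$$|t_{n+1}-t_n|\le2d_n+d_{n+1}.$$
Suppose that $t_-<t_+$. Then $t_n$ is arbitrarily close to the midpoint for arbitrarily large $n$. The summability of $d_n$ keeps all later terms in the middle half of the interval. This is impossible, since $t_\pm e$ are cluster points. So $\Sigma$ is a single point, and $u_n=j_p^{-1}y_n$ converges strongly to a solution.

Finally, assume the additional hypotheses, so that $\beta\ge0$ and $y_0=0$. If $f_0=0$, then $u_n=0$ for all $n$. Otherwise the solutions of $Sy=f_0$ are the points $te$ with $t>0$ and $\beta(t)=\|f_0\|_{X^*}$. Let $t_*$ be the least such $t$. The nondecreasing function $t\mapsto t-\tau\beta(t)+\tau\|f_0\|_{X^*}$ maps $[0,t_*]$ into itself. Hence $y_n\in[0,t_*]e$ for all $n$, and the limit is $t_*e$. □

**Remark 3.1** The convergence assertion fails for $p=2$. Building on Hundal's example [13], Bauschke, Matoušková and Reich [14] found two closed convex subsets of $\ell_2$, with projections $P_1,P_2$, for which an orbit of $\frac12(P_1+P_2)$ converges weakly but not in norm. Intersecting both sets with a large ball leaves this orbit unchanged. Identify $W_0^{1,2}(\Omega)$ and its dual with $\ell_2$. Then $Au=u-\frac12(P_1u+P_2u)$ is potential, monotone, coercive and nonexpansive, and the orbit is (1.2) with $\tau=1$ and $f=0$.

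**Remark 3.2** Theorem 3.1 of [1] asserts convergence to the minimum norm solution from any starting point in a closed convex set $C$, provided that $\sum h(u_n)=\infty$, where $h(u)=\inf\{t\in[0,1]:tu\in C\}$. Some restriction on the starting point is necessary. Take $f=0$ and $A$ as in (1.5), with $g=0$ and $\beta(r)=\frac13(r-1)_+$. This mapping is monotone, coercive and potential, and it satisfies (1.3). Let $\|u_0\|_X=1$ and $C=\{tu_0:t\ge\frac12\}$. Then $u_n=u_0$ and $h(u_n)=\frac12$ for all $n$, although $u_0/2\in C$ is a solution of smaller norm. Our proofs use no result of [1].

## 4 Conclusion

For $p>2$, a potential mapping on $W_0^{1,p}(\Omega)$ that depends on the $p$-Laplacian with Hölder exponent greater than $q/2$ is of Kirchhoff type. At the exponent $q/2$, every $p$-Laplacian with a bounded weight qualifies on bounded sets. Thus, for mappings defined on the whole space, hypothesis (1.3) leaves only an additive constant and one scalar function free. For coercive potential mappings satisfying (1.3), this rigidity gives strong convergence of the generalized Krasnoselskii process with $0<\tau\le1$, a conclusion that fails for $p=2$.

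## References

1. Saddeek, AM: On the convergence of a generalized modified Krasnoselskii iterative process for generalized strictly pseudocontractive mappings in uniformly convex Banach spaces. Fixed Point Theory Appl. **2016**, 60 (2016)
2. Saddeek, AM, Ahmed, SA: Iterative solution of nonlinear equations of the pseudo-monotone type in Banach spaces. Arch. Math. (Brno) **44**, 273-281 (2008)
3. Campanato, S: Attuale formulazione della teoria degli operatori vicini e attuale definizione di operatore ellittico. Le Matematiche **51**, 291-298 (1996)
4. Qiu, J, Mei, L, Zhang, J: Shuffling the stochastic mirror descent via dual Lipschitz continuity and kernel conditioning. arXiv:2603.16042 (2026)
5. Bauschke, HH, Bolte, J, Teboulle, M: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330-348 (2017)
6. Dong, H, Kim, D: Elliptic equations in divergence form with partially BMO coefficients. Arch. Ration. Mech. Anal. **196**, 25-70 (2010). Theorem numbering as in arXiv:0810.4716
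7. Aronszajn, N: A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. J. Math. Pures Appl. **36**, 235-249 (1957)
8. Gilbarg, D, Trudinger, NS: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
9. Cârstea, CI, Feizmohammadi, A: Two uniqueness results in the inverse boundary value problem for the weighted $p$-Laplace equation. arXiv:2405.04123 (2024)
10. Lax, PD: A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. Commun. Pure Appl. Math. **9**, 747-766 (1956)
11. Malgrange, B: Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. Ann. Inst. Fourier **6**, 271-355 (1956)
12. Björnestål, BO: Local Lipschitz continuity of the metric projection operator. Banach Cent. Publ. **4**, 43-53 (1979)
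13. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
14. Bauschke, HH, Matoušková, E, Reich, S: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715-738 (2004)
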